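\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\WW}{\mathcal W_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathfrak n}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Price of Sparsity in Mean-Field Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the penalization of the controls affects the worst-case difficulty of steering a crowd optimally through a fixed number of leaders with bounded controls, in the ODE-PDE model of Fornasier, Piccoli and Rossi. Let the interaction kernel have $s\ge1$ bounded derivatives and the running cost be Lipschitz, with a fixed and sufficiently large bound on the data. The number of evaluations of the running cost needed to find an $\eps$-optimal control is $\exp(\Theta(\eps^{-2/(2s+1)}))$ for the sparsity-promoting $\ell^1$-penalty, and $\exp(\Theta(\eps^{-2/(2s+3)}))$ for the quadratic one. In this sense sparsity costs exactly one derivative of the kernel. We also find the sharp law for all convex combinations of the two penalties. The upper bounds are uniform in the number of followers, and the exponents depend neither on the space dimension nor on the number of leaders. A randomized dynamic programming algorithm attains these bounds with all operations counted, up to a logarithmic factor in the exponent.
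\end{abstract}

\noindent{\bf Keywords:} Sparse optimal control, leader-follower systems, mean-field limit, metric entropy, information-based complexity.

\tableofcontents

\section{Introduction}

A standard way of controlling a large population is to act on a few of its members. In the model of Fornasier, Piccoli and Rossi \cite{FPR}, $m$ leaders with positions and velocities $(y_k,w_k)\in\R^{2d}$ interact with a probability distribution $\mu$ of followers according to
\begin{equation}\label{sys}
\begin{cases}
\dot y_k=w_k,\\
\dot w_k=H\star(\mu+\mu_m)(y_k,w_k)+u_k, \qquad k=1,\dots,m,\quad t\in[0,T],\\
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big[(H\star(\mu+\mu_m))\mu\big]=0,
\end{cases}
\end{equation}
where $\mu_m=\frac1m\sum_k\delta_{(y_k,w_k)}$. An empirical measure $\mu$ describes $N$ individual followers. Typical kernels $H$ model alignment \cite{CS}, attraction and repulsion. We take $|u_k|\le1$ and minimize
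\begin{equation}\label{cost}
F(u)=\int_0^T\big\{L(y,w,\mu)+\psi_\lambda(u)\big\}\,dt,\qquad
\psi_\lambda(u)=\frac1m\sum_{k=1}^m\big((1-\lambda)|u_k|+\lambda|u_k|^2\big),
\end{equation}
where $\lambda\in[0,1]$. The value $\lambda=0$ gives the \emph{sparse} problem of \cite{FPR}, whose penalty is meant to keep most controls switched off, as in \cite{CFPT}. The value $\lambda=1$ gives the classical quadratic penalty.

One of the motivations given in \cite{FPR} is computational: since only $m$ agents are controlled, the problem should escape the curse of dimensionality as $N\to\infty$. Two devices are combined there, few leaders and a sparse penalty, and it is natural to ask what each of them contributes. \emph{How hard is it to solve \eqref{sys}-\eqref{cost} globally, and does the sparse penalty make it easier or harder?}

We have not found this question in the literature. Later work on leader-follower problems provides first order conditions and numerical methods, see \cite{BFRS,SDL}, but the problem is not convex, and such conditions do not certify global optimality. The complexity theory of dynamic programming \cite{CT} gives bounds which are exponential in the dimension of the state. Dimension-free methods include global optimization in Hilbert space \cite{HC} and the tree algorithm of \cite{AFS,SAF}. For accuracy $\eps$, a first order tree has $\exp(C\eps^{-1}\log\frac1\eps)$ leaves before pruning. The order $\eps^{-1}\log\frac1\eps$ also appears in Shirikyan's estimate of the metric entropy of attainable sets \cite{Sh}; see \cite{ZFB} for related estimates of widths. For a kernel with $s$ derivatives, expansions in iterated integrals \cite{GK} allow time steps of length $\eps^{1/s}$, which points to the exponent $1/s$.

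We show that the true exponent is smaller, and that it depends on the penalty. Let $H\in W^{s,\infty}$ for an integer $s\ge1$, let $L$ be Lipschitz, and let the initial datum have bounded support, all with a common bound $K$. Set
\begin{equation}\label{n}
\nn(\eps,\lambda)=\min\Big\{\eps^{-\frac2{2s+1}},\ (\lambda\eps)^{-\frac2{2s+3}}\Big\},
\end{equation}
the second term being infinite for $\lambda=0$. Let $Q(\eps,\lambda)$ be the number of evaluations of $L$ needed in the worst case to find an $\eps$-optimal control, randomization being allowed. Our main result, Theorem \ref{thm:main}, states that for $K$ large enough and $\eps$ small
\begin{equation}\label{law}
c\,\nn(\eps,\lambda)\le\log Q(\eps,\lambda)\le C\,\nn(\eps,\lambda)\qquad\text{for all }\lambda\in[0,1].
\end{equation}
For Lipschitz kernels, the class considered in \cite{FPR}, the exponent is $2/3$ for the sparse problem and $2/5$ for the quadratic one. In general, the sparse problem with $s+1$ derivatives has the same exponent as the quadratic problem with $s$ derivatives. A quadratic term changes nothing in \eqref{law} until its weight exceeds $\eps^{2/(2s+1)}$, which is much larger than the tolerance $\eps$.

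The upper bound holds for every $N$ and in the mean-field limit. It does not hide an expensive computation: the randomized algorithm of Theorem \ref{thm:alg} uses $\exp(C\nn\log\frac1\eps)$ operations in total. So having few leaders does remove the dependence on $N$, while the sparse penalty makes the worst case harder. The lower bound is realized by a crowd moving on a line, with a kernel and a number of followers that depend on $\eps$.

The quantity $\nn$ is the number of bits needed to describe an optimally driven crowd within $\eps$. To see where it comes from, cut $[0,T]$ into $n$ intervals of length of order $\delta=1/n$, and let a leader choose on each of them whether to perform a small oscillation. The control of an optimal leader can oscillate with amplitude at most of order $\kappa=\min\{1,\delta/\lambda\}$. A kernel that resolves the scale $\delta$ turns each choice into an impulse of order $\kappa\delta^{s+1}$ on a follower. For most followers these impulses add up like a random walk, and the equation $\sqrt n\,\kappa\delta^{s+1}=\eps$ gives \eqref{n}.

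Several of our tools have known antecedents. Lipschitz continuity of optimal controls under strong convexity goes back to Hager \cite{Ha}; we use an exchange argument which needs no differentiability. The gain of half an order in Hilbert space is familiar from the entropy of convex hulls \cite{CKP,SX}. We carry it through the nonlinear dynamics by a contraction argument, and obtain an exponent independent of $md$ by rounding iterated integrals in a nilpotent group. Random projections were combined with entropy in \cite{BFY,CDPW} and with signatures in \cite{CGGOT}, and projections are used in \cite{SAF} to speed up pruning. The last step of the lower bound is the classical hidden bump argument \cite{NY}. Before it can be applied, exponentially many leader strategies must be made exactly optimal and must leave different traces in the crowd. We achieve this with a calibration built on Peano's example of non-uniqueness, and with a random kernel.

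In Section 2 we fix the assumptions and prove the regularity of optimal controls. Section 3 estimates the entropy of the states that such controls can reach. Section 4 derives the upper bound in \eqref{law} and the algorithm. Section 5 constructs the hard problems and concludes the proof of \eqref{law}. The Appendix states the classical results that we use.

\section{The dynamics and its optimal controls}

Fix integers $d,m,s\ge1$ and numbers $T,K>0$. Let $q=md$ and $\U=\{u\in\R^q:|u_k|\le1,\ k=1,\dots,m\}$. A \emph{control} is a measurable map $u:[0,T]\to\U$, and $U(t)=\int_0^tu$ is its primitive. As in \cite{FPR}, the state $Z=(y,w,\mu)$ belongs to $\X=\R^{2dm}\times\mathcal P_1(\R^{2d})$, with the distance
\[
d_\X(Z,Z')=\frac1m\sum_{k=1}^m\big(|y_k-y_k'|+|w_k-w_k'|\big)+\WW(\mu,\mu'),
\]
where $\WW$ is the $1$-Wasserstein distance. Our assumptions are:
\begin{itemize}
\item[(H)] $H:\R^{2d}\to\R^d$ and its derivatives up to order $s-1$ are bounded by $K$ and $K$-Lipschitz;
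\item[(L)] $L:\X\to\R_+$ is $K$-Lipschitz;
\item[(I)] in the initial datum $Z^0=(y^0,w^0,\mu^0)$, the points $(y^0_k,w^0_k)$ and the support of $\mu^0$ lie in the closed ball $B(0,K)$.
\end{itemize}
The letters $C,c$ denote positive constants which depend only on $d,m,s,T,K$. In particular they do not depend on $\eps$, on $\lambda$, or on the number of followers.

\begin{remark}
In \cite{FPR} the kernel is locally Lipschitz with linear growth. By Gronwall's inequality all agents then stay in a ball independent of the control, so $H$ can be cut off without changing any trajectory. Hence (H) with $s=1$ and a suitable $K$ covers all such kernels. A smooth one, such as the classical Cucker-Smale kernel, is covered for every $s$.
\end{remark}

By \cite[Proposition 3.2 and Theorem 3.3]{FPR}, every control determines a unique solution $Z^u$ of \eqref{sys}, and two solutions with the same control satisfy
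\begin{equation}\label{stab}
d_\X(Z^u(t),\widetilde Z^u(t))\le C\,d_\X(Z^0,\widetilde Z^0),\qquad t\in[0,T].
\end{equation}
We can therefore work with finitely supported $\mu^0$, provided that the estimates are uniform.

Let $\mu^0$ have $N$ atoms. List the leaders and the atoms as $\zeta=(\xi_i)_{i=1}^{m+N}$, $\xi_i=(x_i,v_i)$, and let $\varpi_i>0$ be their masses, so that $\sum_i\varpi_i=2$. On $E=\R^{2d(m+N)}$ we use the norms
\[
\|\zeta\|=\Big(\sum_i\varpi_i|\xi_i|^2\Big)^{1/2},\qquad\|\zeta\|_\infty=\max_i|\xi_i|,\qquad\|\zeta\|\le\sqrt2\,\|\zeta\|_\infty .
\]
The first one is understood unless we say otherwise. The natural map $\Pi:E\to\X$ is $2$-Lipschitz. System \eqref{sys} becomes
\begin{equation}\label{ode}
\dot\zeta=g(\zeta)+Bu,\qquad g(\zeta)_i=\Big(\vartheta(v_i),\ \sum_j\varpi_jH(\xi_i-\xi_j)\Big),
\end{equation}
with solution $\zeta^u$. Here $B$ inserts $u$ in the velocity components of the leaders. The map $\vartheta\in C_c^\infty(\R^d,\R^d)$ is the identity on the ball of radius $K+(2K+1)T$, which no velocity can leave. Differentiating \eqref{ode} term by term, we see that $g$ and its derivatives up to order $s-1$ are bounded by $C$ and $C$-Lipschitz with respect to $\|\cdot\|_\infty$. Moreover
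\[
|g(\zeta)_i-g(\zeta')_i|\le C|\xi_i-\xi_i'|+C\sum_j\varpi_j|\xi_j-\xi'_j|,
\]
so $g$ is also $C$-Lipschitz with respect to $\|\cdot\|$.

Gronwall's inequality, applied to the integral form of \eqref{ode}, gives for any two controls
\begin{equation}\label{prim}
d_\X(Z^u(t),Z^{\tilde u}(t))\le C|U(t)-\widetilde U(t)|+C\int_0^t|U-\widetilde U|\,dr .
\end{equation}
By \eqref{stab} this extends to every $\mu^0$ satisfying (I). Thus $\int L(Z^u)\,dt$ is continuous along weakly convergent sequences of controls. Since $\psi_\lambda$ and $\U$ are convex, $F$ has a minimizer.

\begin{proposition}\label{prop:lip}
Assume (H), (L), (I). There is $C_0=C_0(d,m,s,T,K)$ such that every optimal control has a representative with
\[
\lambda|u(t)-u(t')|\le C_0|t-t'|\qquad\text{for all }t,t'\in[0,T].
\]
\end{proposition}

\begin{proof}
Let $t<t'<T$ be Lebesgue points of $u$, let $h>0$ be small, and set $\Delta(r)=u(t'+r)-u(t+r)$. Define $\tilde u$ by replacing both $u(t+r)$ and $u(t'+r)$ with their mean, for $0<r<h$. This lowers $\int\psi_\lambda$ by at least $\frac\lambda{2m}\int_0^h|\Delta|^2$. The difference $U-\widetilde U$ vanishes outside $[t,t'+h]$ and is bounded by $\int_0^h|\Delta|$. Optimality, (L) and \eqref{prim} give
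\[
\frac{\lambda}{2m}\int_0^h|\Delta|^2\,dr\le C(t'-t+h)\int_0^h|\Delta|\,dr .
\]
We divide by $h$ and let $h\to0$.
\end{proof}

Let $\mathcal A_\lambda$ be the set of controls with $\lambda|u(t)-u(t')|\le(C_0+2)|t-t'|$ for all $t,t'$. Then $\mathcal A_0$ contains all controls, and the set
\[
\mathcal R_\lambda=\{Z^u(t):u\in\mathcal A_\lambda,\ t\in[0,T]\}\subset\X
\]
contains the optimal trajectories for all costs satisfying (L). For finitely supported $\mu^0$ we denote by $\mathcal S_\lambda\subset E$ the corresponding set of states $\zeta^u(t)$.

\section{The entropy of the reachable states}

We write $\Ent(S,r)$ for the logarithm of the least number of closed balls of radius $r$ that cover $S$. The aim of this section is the bound $\Ent(\mathcal R_\lambda,\eps)\le C\nn(\eps,\lambda)$. We shall often use that, for $\eps,r\in(0,1]$,
\begin{equation}\label{nprop}
\nn(\eps,\lambda)\ge\eps^{-\frac2{2s+3}}\ge c\log\frac e\eps,\qquad \nn(r\eps,\lambda)\le r^{-2/3}\,\nn(\eps,\lambda).
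\end{equation}
In particular, constant factors in front of $\eps$ are harmless. For the moment $\mu^0$ is finitely supported.

A \emph{path} is a Lipschitz map $X=(X^0,\vec X)$ from a compact interval to $\R\times\R^q$. Its length is $|X|$, and $S_p(X)=(S^I(X))_{|I|\le p}$ is its signature of level $p$, see the Appendix. Let $\Phi_X:E\to E$ map the initial value to the final value in
\begin{equation}\label{cde}
d\zeta=g(\zeta)\,dX^0+B\,d\vec X .
\end{equation}
Equation \eqref{ode} is the case $X(t)=(t,U(t))$. In auxiliary paths the time $X^0$ may also run backward.

Fix $\eps\in(0,1]$. According to which term realizes the minimum in \eqref{n}, we associate to each path $\gamma$ a map $\Psi_\gamma$, and we choose a region $\Omega$ and parameters $p,\nu,\Lambda$.
\begin{itemize}
\item[(a)] If $\lambda\le\eps^{2/(2s+1)}$, let $\Psi_\gamma=\Phi_\gamma$, $\Omega=\R^{1+q}$, and $(p,\nu,\Lambda)=(s,s,1)$.
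\item[(b)] If $\lambda>\eps^{2/(2s+1)}$, let
\[
\Psi_\gamma=\Phi_{X[\gamma]},\qquad X[\gamma]=\Big(\gamma^0,\ \frac1\lambda\int\vec\gamma\,d\gamma^0\Big),
\]
$\Omega=\R\times B(0,(\sqrt m+8)\lambda)$, and $(p,\nu,\Lambda)=(2s,s+1,1/\lambda)$.
\end{itemize}
In both cases $\nn:=\nn(\eps,\lambda)=(\Lambda/\eps)^{2/(2\nu+1)}$. In case (b) we also have
\begin{equation}\label{caseb}
\eps\le\lambda,\qquad 1/\nn\le\lambda .
\end{equation}

Every point of $\mathcal S_\lambda$ equals $\Psi_\gamma(\zeta^0)$ for a path $\gamma$ which starts at the origin and has length at most a constant $\ell_0$. In case (a) we take $\gamma(r)=(r,U(r))$, $r\le t$. In case (b) we take the segment from $0$ to $(0,\lambda u(0))$, followed by $\gamma(r)=(r,\lambda u(r))$, $r\le t$. This path satisfies $|\vec\gamma|\le\sqrt m\,\lambda$.

Concatenating paths composes the maps $\Psi$, and reversing a path inverts its map. By Gronwall's inequality, paths in $\Omega$ of length at most $9$ satisfy
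\begin{equation}\label{short}
\sup_\zeta\|\Psi_\gamma(\zeta)-\zeta\|+\Lip(\Psi_\gamma-\mathrm{id})\le C|\gamma| .
\end{equation}
We call \emph{type} of $\gamma$ the pair formed by its starting point and $S_p(\gamma)$.

\begin{lemma}\label{lem:type}
If two paths $\gamma,\tilde\gamma$ in $\Omega$ have the same type and lengths at most $\ell\le9$, then
\[
\sup_\zeta\|\Psi_\gamma(\zeta)-\Psi_{\tilde\gamma}(\zeta)\|\le C\Lambda\,\ell^{\nu+1}.
\]
\end{lemma}

\begin{proof}
Let $V_0=g$, $V_i=Be_i$ for $1\le i\le q$, and $V_{(i_1,\dots,i_k)}=DV_{(i_2,\dots,i_k)}V_{i_1}$. For $|I|\le s$ the field $V_I$ involves at most $s-1$ derivatives of $g$, so it is bounded by $C$ and $C$-Lipschitz for $\|\cdot\|_\infty$. Let $\zeta(\cdot)$ solve \eqref{cde} with initial value $\zeta$. Iterating the chain rule we get
\begin{align*}
\Phi_X(\zeta)&=\zeta+\sum_{1\le|I|\le s}V_I(\zeta)S^I(X)+R_X,\\
R_X&=\sum_{|I|=s}\int_{t_1<\dots<t_s}\big[V_I(\zeta(t_1))-V_I(\zeta)\big]\,dX^{i_1}(t_1)\cdots dX^{i_s}(t_s).
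\end{align*}
If $|X|\le C\ell$, the bracket is bounded by $C\ell$, and so $\|R_X\|_\infty\le C\ell^{s+1}$. This settles case (a).

Let $Y$ be a second path on the same interval, with $|Y|\le C\ell$. By Gronwall's inequality, the solutions driven by $X$ and $Y$ differ in $\|\cdot\|_\infty$ by at most $C|X-Y|$, where $|X-Y|$ is the length of the difference. Replacing in $R_X$ first the bracket and then the differentials, one at a time, we obtain
\begin{equation}\label{rem}
\|R_X-R_Y\|_\infty\le C\ell^s|X-Y| .
\end{equation}

In case (b), let $\lambda\bar u$ be the initial value of $\vec\gamma$. Take $X=X[\gamma]$ and $Y=(\gamma^0,\bar u\gamma^0)$. Since $\gamma$ lies in $\Omega$, both have length at most $C\ell$, and $|X-Y|\le\ell^2/\lambda$. The path $Y$ moves along a line. Hence $\Phi_Y$ and $S_s(Y)$, and with them $R_Y$, depend on $Y$ only through $\bar u$ and the increment of $\gamma^0$. These are determined by the type of $\gamma$.

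The same is true of $S_s(X)$. Indeed, along the path, $dX^0=d\gamma^0$ and $dX^i=(\bar u^i+\lambda^{-1}S^i(\gamma))\,d\gamma^0$ for $i\ge1$. By Theorem \ref{app:sig}(i) and induction on $|I|$, $S^I(X)$ is a linear combination of the $S^J(\gamma)$ with $|J|\le2|I|$, with coefficients depending only on $\bar u$ and $\lambda$.

By \eqref{rem}, $\Psi_\gamma(\zeta)$ is thus within $C\ell^{s+2}/\lambda$ of a point which depends only on $\zeta$ and on the type of $\gamma$.
\end{proof}

The pieces of a path have a continuum of possible types. We reduce them to finitely many, without changing $\Psi_\gamma$, by inserting short detours which are immediately retraced. Below, $M$ is the constant of Theorem \ref{app:sig}(iii).

\begin{lemma}\label{lem:cut}
Let $\Gamma$ be a family of paths of the same type and of length at most $\ell$, and let $n\ge1$. To each $\gamma\in\Gamma$ one can associate paths $\gamma_1,\dots,\gamma_n$, of length at most $3\ell/n$ and lying within distance $\ell/n$ of $\gamma$, such that
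\[
\Psi_\gamma=\Psi_{\gamma_n}\circ\dots\circ\Psi_{\gamma_1},
\]
and such that the sequence of their types takes at most $M^{n-1}$ values as $\gamma$ ranges over $\Gamma$.
\end{lemma}

\begin{proof}
Let $\delta=\ell/n$. In the group $(G_p,d_p)$ of signatures, fix a set $\mathcal M$ of $M$ points whose $\delta$-balls cover the $2\delta$-ball around the identity. Cut $\gamma$ into pieces $\eta_1,\dots,\eta_n$ of equal length, and put $a_0=1$, $a_j=S_p(\eta_1)\cdots S_p(\eta_j)$.

We choose $b_j\in G_p$ with $d_p(b_j,a_j)\le\delta$. Let $b_0=1$ and $b_n=a_n$. For $0<j<n$ we have inductively $d_p(b_{j-1},a_j)\le2\delta$, so by left invariance we can take $b_j\in b_{j-1}\mathcal M$.

Let $\sigma_j$ be a path of length at most $\delta$ and signature $a_j^{-1}b_j$ which starts at the $j$-th cutting point, with $\sigma_0$ and $\sigma_n$ constant. Let $\gamma_j$ run through $\sigma_{j-1}$ backward, then through $\eta_j$, then through $\sigma_j$. The detours cancel in the composition, and $S_p(\gamma_j)=b_{j-1}^{-1}b_j$. For $j<n$ this signature belongs to $\mathcal M$. These $n-1$ signatures and the type of $\gamma$ determine the last signature and all the starting points.
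\end{proof}

The next lemma bounds the Gaussian width $\gw$, defined in the Appendix, by the same quantity that bounds the diameter in Lemma \ref{lem:type}.

\begin{lemma}\label{lem:width}
Let $\delta\le1$, and let $\Gamma$ be a nonempty family of paths of the same type and of length at most $3\delta$. Assume that $\Omega$ contains the ball of radius $6\delta$ around their starting point. Then, for every $\zeta\in E$,
\[
\gw\big(\{\Psi_\gamma(\zeta):\gamma\in\Gamma\}\big)\le C\Lambda\delta^{\nu+1}.
\]
\end{lemma}

\begin{proof}
Call this set $S$, and apply Lemma \ref{lem:cut} with $k$ pieces. All pieces lie in $\Omega$. If two paths give the same sequence of types, we exchange their pieces one at a time. By Lemma \ref{lem:type} and \eqref{short}, the two images of $\zeta$ differ by at most
\[
k\,(1+C\delta/k)^k\,C\Lambda(9\delta/k)^{\nu+1}\le r_0/k,\qquad r_0:=C\Lambda\delta^{\nu+1},
\]
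where we used $\nu\ge1$. So $\Ent(S,r_0/k)\le(k-1)\log M$ for all $k\ge1$. Therefore $\Ent(S,r)$ vanishes for $r\ge r_0$ and is at most $Cr_0/r$ for $r<r_0$. Dudley's inequality gives $\gw(S)\le Cr_0$.
\end{proof}

\begin{theorem}\label{thm:ent}
Assume (H) and (I). For all $\eps\in(0,1]$ and $\lambda\in[0,1]$,
\[
\Ent(\mathcal R_\lambda,\eps)\le C\,\nn(\eps,\lambda).
\]
If $\mu^0$ is finitely supported, the same bound holds for $\mathcal S_\lambda$.
\end{theorem}

\begin{proof}
By \eqref{stab} and the Lipschitz continuity of $\Pi$, it is enough to consider $\mathcal S_\lambda$.

We first fix the types. Represent a point of $\mathcal S_\lambda$ as $\Psi_\gamma(\zeta^0)$ with $|\gamma|\le\ell_0$, as above. By repeated use of Theorem \ref{app:sig}(iii), the ball of radius $\ell_0$ in $G_p$ is covered by $C\eps^{-C}$ balls of radius $\eps$. We append to $\gamma$ a path of length at most $\eps$, so that its signature becomes one of their centers. By \eqref{short} this moves $\Psi_\gamma(\zeta^0)$ by at most $C\eps$. For each center we apply Lemma \ref{lem:cut} with
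\[
\ell=\ell_0+1,\qquad n=\lceil\ell\,\nn\rceil,\qquad\delta=\ell/n\le1/\nn .
\]
At most $C\eps^{-C}M^n\le e^{C\nn}$ sequences of types occur. Fix one of them, and let $\Gamma_j$ be the family of all paths of the $j$-th type with length at most $3\delta$. In case (b), by \eqref{caseb}, their starting point satisfies $|\vec\gamma|\le(\sqrt m+2)\lambda$, and $\delta\le\lambda$. So Lemma \ref{lem:width} applies to each $\Gamma_j$.

For $\boldsymbol\gamma\in\Gamma_1\times\dots\times\Gamma_n$ put $\zeta_0=\zeta^0$ and $\zeta_j=\Psi_{\gamma_j}(\zeta_{j-1})$. Let $\mathcal T\subset E^{n+1}$ be the set of all these sequences. It is bounded, and we have to cover the set of its last components. The sequence generated by $\boldsymbol\gamma$ is a fixed point of the map
\[
\mathcal P_{\boldsymbol\gamma}(\mathbf z)_j=\zeta^0+\sum_{i=1}^j\big(\Psi_{\gamma_i}(z_{i-1})-z_{i-1}\big),\qquad j=0,\dots,n .
\]
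For $a\ge1$, endow $E^{n+1}$ with the Hilbert norm
\[
\|\mathbf z\|_*^2=\sum_{j=0}^n\omega_j\|z_j\|^2,\qquad\omega_j=\frac1ne^{-aj/n}\quad(j<n),\qquad\omega_n=\frac1ae^{-a}.
\]
By \eqref{short} and the Cauchy-Schwarz inequality,
\[
\|\mathcal P_{\boldsymbol\gamma}(\mathbf z)_j-\mathcal P_{\boldsymbol\gamma}(\mathbf z')_j\|^2\le\frac Cn\sum_{i<j}\|z_i-z_i'\|^2 .
\]
Moreover $\sum_{j>i}\omega_j\le\frac2ae^{-ai/n}=\frac{2n}a\omega_i$ for $i<n$. We can therefore fix a constant $a$ for which every $\mathcal P_{\boldsymbol\gamma}$ is $\frac14$-Lipschitz for $\|\cdot\|_*$.

Now freeze $\mathbf z$ and let $\boldsymbol\gamma$ vary. The set $\mathcal P(\mathbf z)$ of all $\mathcal P_{\boldsymbol\gamma}(\mathbf z)$ is a translate of a Minkowski sum of $n$ sets. The $i$-th of them is the image of $\{\Psi_\gamma(z_{i-1}):\gamma\in\Gamma_i\}$ under the map $\zeta\mapsto(0,\dots,0,\zeta,\dots,\zeta)$ with $i$ zeros, which is a similarity of ratio at most $\sqrt2$. Gaussian width is additive, so Lemma \ref{lem:width} and Sudakov's inequality give
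\[
\gw(\mathcal P(\mathbf z))\le C\Lambda n^{-\nu},\qquad\Ent(\mathcal P(\mathbf z),r/2)\le C\Lambda^2n^{-2\nu}r^{-2}\quad\text{for all }r>0 .
\]

A point of $\mathcal T$ within $2r$ of $\mathbf z$ is a fixed point of some $\mathcal P_{\boldsymbol\gamma}$, and hence lies within $r/2$ of $\mathcal P(\mathbf z)$. It follows that
\[
\Ent(\mathcal T,r)\le\Ent(\mathcal T,2r)+C\Lambda^2n^{-2\nu}r^{-2}.
\]
We apply this with $r=\eps,2\eps,4\eps,\dots$, until the entropy vanishes, and sum the geometric series:
\[
\Ent(\mathcal T,\eps)\le C\Lambda^2n^{-2\nu}\eps^{-2}\le C\nn .
\]
Since $\|z_n\|\le C\|\mathbf z\|_*$, taking the union over the sequences of types yields $\Ent(\mathcal S_\lambda,C\eps)\le C\nn$. We conclude by \eqref{nprop}.
\end{proof}

\section{The computation of optimal controls}

A control is \emph{$\eps$-optimal} if $F(u)\le\min F+\eps$.

\begin{definition}
Let $Q(\eps,\lambda)$ be the least integer with the following property. For all $H$ and $Z^0$ satisfying (H) and (I) there is a procedure, possibly adaptive and randomized, which for every $L$ satisfying (L) evaluates $L$ at no more than $Q(\eps,\lambda)$ points and returns an $\eps$-optimal control with probability at least $2/3$. The procedure knows $H$ and $Z^0$, and its other computations are free.
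\end{definition}

\begin{proposition}\label{prop:up}
For all $\eps\in(0,1]$ and $\lambda\in[0,1]$ we have $Q(\eps,\lambda)\le\exp(C\nn(\eps,\lambda))$. This is achieved by a deterministic, nonadaptive procedure.
\end{proposition}

\begin{proof}
Let $r=\min\{1,\eps/(4KT)\}$. Evaluate $L$ at the centers $Z_i$ of a covering of $\mathcal R_\lambda$ by balls of radius $r$, given by Theorem \ref{thm:ent}. The function $\widetilde L=\min_i\{L(Z_i)+Kd_\X(\cdot,Z_i)\}$ satisfies (L), and $|\widetilde L-L|\le2Kr$ on $\mathcal R_\lambda$. By Proposition \ref{prop:lip}, the optimal controls for both costs belong to $\mathcal A_\lambda$. So an optimal control for $\widetilde L$ is $4KTr$-optimal for $L$.
\end{proof}

We now count all operations. Dynamic programming keeps the cheapest among the controls that lead to nearly the same state. If states at distance $\eps$ are merged at every time step, the errors add up. If they are merged at distance $\eps^2$, Theorem \ref{thm:ent} has to be used at the wrong scale. We shall merge at distance $\eps^2$, but after a projection to dimension $C\nn(\eps,\lambda)$.

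\begin{lemma}\label{lem:proj}
Assume (H) and (I), with $\mu^0$ finitely supported, and let $\eps\in(0,1]$. Identify $E$ isometrically with the Euclidean space $\R^D$. Let $A$ be a $k\times D$ matrix with independent $N(0,1/k)$ entries, where $k=\lceil C_1\nn(\eps,\lambda)\rceil$ and $C_1$ is a large constant. With probability at least $2/3$, the Frobenius norm of $A$ is at most $4\sqrt D$ and
\begin{equation}\label{proj}
\|\zeta-\zeta'\|+|A(g(\zeta)-g(\zeta'))|\le C\big(|A(\zeta-\zeta')|+\eps\big)\qquad\text{for all }\zeta,\zeta'\in\mathcal S_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
The first condition fails with probability at most $1/16$, by Markov's inequality. Since $g$ is Lipschitz, the bound of Theorem \ref{thm:ent} holds for $S=\mathcal S_\lambda\cup g(\mathcal S_\lambda)$. Take a covering of $S$ by at most $e^{C\nn}$ balls of radius $\eps$, and let $\pi(z)$ be a center nearest to $z\in S$. By the Johnson-Lindenstrauss lemma, with probability at least $9/10$ the matrix $A$ changes the distances between centers by a factor between $1/2$ and $2$.

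The set $S'=\{z-\pi(z):z\in S\}$ lies in $B(0,\eps)$, and in a union of $e^{C\nn}$ translates of $S$. By \eqref{nprop}, $\Ent(S',r)\le C\nn\,(\eps/r)^{2/3}$ for $r\le\eps$. Dudley's inequality gives $\gw(S')\le C\eps\sqrt\nn$, and then Chevet's inequality gives $\EE\sup_{S'}|Az|\le C\eps$. Hence $\sup_{S'}|Az|\le10C\eps$ with probability at least $9/10$. On these events
\[
\tfrac12\|z-z'\|-C\eps\le|A(z-z')|\le2\|z-z'\|+C\eps\qquad\text{for all }z,z'\in S,
\]
and \eqref{proj} follows from the Lipschitz continuity of $g$.
\end{proof}

In the next statement an \emph{operation} is an arithmetic operation, a comparison, a square root or an integer part of real numbers, a Gaussian draw, or an evaluation of $H$, of $L$ at a finitely supported state, or of the $\mu^0$-mass of a cube.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm which, for $\eps\in(0,1/2]$, $\lambda\in[0,1]$ and data satisfying (H), (L), (I), returns an $\eps$-optimal control with probability at least $2/3$, using at most
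\[
\exp\Big(C\,\nn(\eps,\lambda)\log\frac1\eps\Big)
\]
operations.
\end{theorem}

\begin{proof}
By \eqref{nprop} it suffices to find a $C\eps$-optimal control. In each cube of a grid of side $\eps$, move the mass of $\mu^0$ to one point of the cube lying in $B(0,K)$. By \eqref{stab} this changes $F$ by at most $C\eps$, and now $D\le C\eps^{-2d}$. Draw $A$ as in Lemma \ref{lem:proj}, and return $u=0$ if its Frobenius norm exceeds $4\sqrt D$.

Let $J=\lceil T/\eps\rceil$, $h=T/J$ and $t_j=jh$, so that $c\eps\le h\le\eps$. Let $\U_h\subset\U$ be an $h$-dense set with at most $Ch^{-q}$ points. A \emph{word} is a sequence $\mathbf u=(u^0,\dots,u^j)$ in $\U_h$, $j\le J$, with
\[
\lambda|u^{i+1}-u^i|\le(C_0+2)h\qquad\text{for }i<j .
\]
We identify it with its piecewise linear interpolant at the times $t_i$, continued as a constant after $t_j$. This control belongs to $\mathcal A_\lambda$. Let $\zeta[\mathbf u]$ be its state at time $t_j$. The Euler scheme computes, in at most $C\eps^{-C}$ operations, a point $\hat\zeta[\mathbf u]$ within $h^2/(4\sqrt D)$ of $\zeta[\mathbf u]$. The \emph{price} of the word is
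\[
\mathrm{pr}(\mathbf u)=h\sum_{i<j}\Big\{L\big(\Pi\hat\zeta[u^0,\dots,u^i]\big)+\psi_\lambda(u^i)\Big\}.
\]
Its \emph{label} is the pair formed by $u^j$ and by the cube containing $A\hat\zeta[\mathbf u]$ in a grid of $\R^k$ of side $h^2/\sqrt k$.

The algorithm starts from the list of all words $(u^0)$. At each step it extends all words in the list by one letter in all possible ways, and keeps one word of least price for each label. After $J$ steps it returns a word of least price. Since $|A\hat\zeta|\le C\sqrt D$, there are at most $Ch^{-q}(C\sqrt{kD}/h^2)^k$ labels. This gives the bound on the number of operations.

Assume now \eqref{proj}. The trajectories are Lipschitz in time, and by convexity $\int\psi_\lambda$ does not exceed its trapezoidal sum. So every word with $j=J$ satisfies
\begin{equation}\label{price1}
F(\mathbf u)\le\mathrm{pr}(\mathbf u)+C\eps .
\end{equation}
Let $u^*$ be optimal. For $j<J$ choose $u_\circ^j\in\U_h$ within $h$ of the mean of $u^*$ on $[t_j,t_{j+1}]$, and let $u^J_\circ=u^{J-1}_\circ$. By Proposition \ref{prop:lip} this defines a word $\mathbf u_\circ$. Its primitive is uniformly within $Ch$ of that of $u^*$. By \eqref{prim} and Jensen's inequality,
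\begin{equation}\label{price2}
\mathrm{pr}(\mathbf u_\circ)\le F(u^*)+C\eps .
\end{equation}

We follow $\mathbf u_\circ$ through the lists. Let $\mathbf v_0=(u_\circ^0)$, and let $\mathbf v_{j+1}$ be the word kept for the label of $(\mathbf v_j,u_\circ^{j+1})$. This extension is allowed, because $\mathbf v_j$ ends with $u_\circ^j$. Put
\[
e_j=\big|A\big(\zeta[\mathbf v_j]-\zeta^{\mathbf u_\circ}(t_j)\big)\big|,\qquad e_0=0 .
\]
On $[t_j,t_{j+1}]$ the controls $(\mathbf v_j,u_\circ^{j+1})$ and $\mathbf u_\circ$ coincide, and their trajectories $\zeta,\zeta'$ lie in $\mathcal S_\lambda$. By \eqref{proj} they satisfy there
\[
\Big|\frac d{dt}A(\zeta-\zeta')\Big|\le C\big(|A(\zeta-\zeta')|+\eps\big).
\]
Passing to another word with the same label moves $A\zeta$ by at most $3h^2$. Therefore
\[
e_{j+1}\le e^{Ch}(e_j+C\eps h)+3h^2,
\]
and $e_j\le C\eps$ for all $j$. Using \eqref{proj} again, we get $\|\zeta[\mathbf v_j]-\zeta^{\mathbf u_\circ}(t_j)\|\le C\eps$. Finally, by construction,
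\[
\mathrm{pr}(\mathbf v_{j+1})\le\mathrm{pr}(\mathbf v_j)+h\big\{L(\Pi\hat\zeta[\mathbf v_j])+\psi_\lambda(u_\circ^j)\big\}.
\]
Summing over $j$ gives $\mathrm{pr}(\mathbf v_J)\le\mathrm{pr}(\mathbf u_\circ)+C\eps$. The returned word has price at most $\mathrm{pr}(\mathbf v_J)$, so it is $C\eps$-optimal by \eqref{price1} and \eqref{price2}.
\end{proof}

\section{The lower bound and the price of sparsity}

We first let $d=m=1$ and $T=2$. In the construction all constants depend only on $s$. Given $n\ge1$ and $\lambda\in[0,1]$, set
\[
\delta=\frac1n,\qquad\kappa=\kappa_0\min\Big\{1,\frac\delta\lambda\Big\},\qquad\theta=\alpha\kappa\delta^{s+1/2},
\]
where $\kappa_0$ and $\alpha$ are small constants, and $\kappa=\kappa_0$ if $\lambda=0$.

We begin with the strategies of the leader. Fix a smooth $\bar u:[0,2]\to[0,\frac12]$ equal to $\frac12$ on $[0,1]$ and to $0$ on $[\frac32,2]$, and let $\bar w(t)=\int_0^t\bar u$. Fix $\phi\in C_c^\infty((0,1))$ with $|\phi|\le1$, $\phi(1-r)=-\phi(r)$, and $\phi=1$ on $[\frac18,\frac38]$. For $b\in\{0,1\}^n$ define
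\[
\beta^b(t)=\kappa\delta\sum_{j=0}^{n-1}b_j\,(\phi|\phi|)(t/\delta-j),\qquad u^b=\bar u+\dot\beta^b .
\]
We fix $\kappa_0\le1/200$ so small that $|\dot\beta^b|\le\frac14$. Then $0\le u^b\le1$. Note that $\beta^b$ has mean zero on each interval $[j\delta,(j+1)\delta]$.

The leader starts at $(0,0)$. There are $2n$ followers of equal mass. Half of them, the \emph{recorders}, start at $(i\delta,10)$, $i=1,\dots,n$. The others start at $(0,5)$ and serve as a clock.

To define the kernel we use the coordinates
\[
\tau=2(10-v),\qquad\rho=x-10\tau+\tau^2/4 .
\]
Fix $\chi\in C_c^\infty((-\frac12,\frac12))$ with $\chi(r)=-r$ for $|r|\le\frac14$, and a nonnegative $\omega\in C_c^\infty((\frac3{16},\frac5{16}))$ with integral $1$. For signs $a_{ij}=\pm1$ let
\begin{equation}\label{kernel}
H(x,v)=\alpha\delta^s\sum_{i=1}^n\sum_{j=0}^{n-1}a_{ij}\,\chi(\rho/\delta-i)\,\omega(\tau/\delta-j).
\end{equation}
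The terms have disjoint supports, contained in a fixed bounded subset of $\{9.5\le v\le10\}$. Hence $\|H\|_{W^{s,\infty}}\le C\alpha$ and $|H|\le C\alpha\delta$.

For small $\alpha$ and \emph{every} control, the only nonzero interaction is the force of the leader on the recorders. Indeed, in the system that keeps only this force, the leader has velocity in $[-2,2]$, the clock has velocity $5$, and the recorders have velocities in $[9,11]$. All the other interactions then vanish, and we conclude by uniqueness. In particular $\dot w=u$.

Fix a Lipschitz function $f$ with $f(x,5)=2x/5$ and $f(x,v)=0$ for $v\ge6$. Let $\mathsf t(\mu)$ be $\int f\,d\mu$ truncated to $[0,2]$. Then $\mathsf t$ is Lipschitz for $\WW$, and for every control
\begin{equation}\label{clock}
\mathsf t(\mu^u(t))=t,\qquad t\in[0,2].
\end{equation}

\begin{lemma}\label{lem:sep}
There are constants $\alpha,c_1,c_2>0$ with the following property. For all $n$ and $\lambda$ there are signs $a_{ij}$ and a set $\mathcal B\subset\{0,1\}^n$ of $\lfloor e^{c_1n}\rfloor$ elements such that
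\[
\WW\big(\mu^{u^b}(t),\mu^{u^{b'}}(t')\big)\ge c_2\theta\qquad\text{for all distinct }b,b'\in\mathcal B\text{ and all }t,t'\in[1,2].
\]
\end{lemma}

\begin{proof}
Take independent, uniformly distributed signs. Fix $b$ and write $\beta=\beta^b$.

We first compute the force along the free motion $(i\delta+10t,10)$ of recorder $i$. For $t\le1$ the leader is at $(t^2/4+\int_0^t\beta,\ t/2+\beta)$. The difference of the two states has coordinates
\[
\tau=t+2\beta,\qquad\rho=i\delta-(20-t)\beta+\beta^2-\int_0^t\beta .
\]
Here $|\beta|\le\kappa\delta$ and $|\int_0^t\beta|\le\kappa\delta^2$, so $|\rho/\delta-i|\le22\kappa\le\frac18$. The factor $\omega(\tau/\delta-j)$ vanishes unless $t/\delta-j\in[\frac18,\frac38]$. On this interval $\beta=\kappa\delta b_j$, so the time integral of this factor is $\delta$. On the same interval $\chi(\rho/\delta-i)$ vanishes if $b_j=0$. If $b_j=1$ it lies in $[17\kappa,22\kappa]$, and it depends neither on $i$ nor on the other digits of $b$.

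Let $G_i^b(t)$ be the integral of this force over $[0,t]$. We have shown that
\begin{equation}\label{linear}
G_i^b(1)=\frac\theta{\sqrt n}\sum_ja_{ij}b_j\sigma_j,\qquad\sup_{t\le1}\|G_i^b(t)\|_{L^2}\le22\theta,
\end{equation}
where the numbers $\sigma_j\in[17,22]$ are independent of $i$, $b$ and the signs, and $L^2$ refers to the random signs.

Let $(\Delta x,\Delta v)$ be the deviation of the true motion of the recorder from the free one. It is bounded by $C\alpha\delta$ on $[0,2]$. For small $\alpha$ this has three consequences. First, the deviation is at most $\delta/4$. Second, $|\rho/\delta-i|\le\frac12$ along the true motion for $t\le1$, so only the $i$-th row of signs acts. Third, for $t\ge1$ we have $\tau\ge1-\delta/2$, so no force acts. Thus on $[1,2]$ the recorder has a constant velocity $v_i^b$, which depends only on the $i$-th row of signs.

Put $P=\sup_{t\le1}\|\Delta v(t)\|_{L^2}$, which also bounds $\|\Delta x(t)\|_{L^2}$ for $t\le1$. Since $\Lip(H)\le C\alpha$,
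\[
\|\Delta v(t)-G_i^b(t)\|_{L^2}\le C\alpha P\qquad\text{for }t\le1 .
\]
By \eqref{linear} we can fix $\alpha$ so small that $P\le44\theta$ and the right-hand side is at most $\theta$.

Suppose that $b$ and $b'$ differ in at least $n/4$ places. Khintchine's inequality and \eqref{linear} give $\EE|G_i^b(1)-G_i^{b'}(1)|\ge17\theta/(2\sqrt3)\ge4\theta$. Hence the independent variables $Y_i=|v_i^b-v_i^{b'}|$ satisfy
\[
\EE Y_i\ge2\theta,\qquad\EE Y_i^2\le(88\theta)^2 .
\]
By the Paley-Zygmund inequality, $Y_i\ge\theta$ with probability at least $c_0=88^{-2}$. By Chernoff's inequality,
\begin{equation}\label{many}
\sum_iY_i\ge c_0n\theta/2
\end{equation}
except with probability at most $e^{-c_0n/8}$. Let $c_1=c_0/16$. By Lemma \ref{app:el}(iv) there is a set $\mathcal B$ of $\lfloor e^{c_1n}\rfloor$ strings which pairwise differ in at least $n/4$ places. It has fewer than $e^{c_0n/8}$ pairs, so for some choice of signs \eqref{many} holds for all of them.

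Write $\mu^b=\mu^{u^b}$. The free recorders are spaced by $\delta$, and the deviations are at most $\delta/4$. So no atom of $\mu^{b'}(t)$ is closer to recorder $i$ of $\mu^b(t)$ than recorder $i$ itself. Therefore, for $t\in[1,2]$,
\[
\WW(\mu^b(t),\mu^{b'}(t))\ge\frac1{2n}\sum_iY_i\ge\frac{c_0\theta}4 .
\]
Finally, by \eqref{clock},
\[
\WW(\mu^{b'}(t),\mu^{b'}(t'))\le C|t-t'|\le C\,\WW(\mu^b(t),\mu^{b'}(t')),
\]
and the triangle inequality concludes the proof.
\end{proof}

Next we make all the strategies $u^b$ optimal for one cost. This is the step which limits the amplitude $\kappa$.

\begin{lemma}\label{lem:cal}
There is a $C$-Lipschitz function $L_0\ge1$ on $\X$ for which all the controls $u^b$, $b\in\{0,1\}^n$, are optimal.
\end{lemma}

\begin{proof}
Let $\varphi(r)=\sum_{j=0}^{n-1}\phi(r-j)$. Define $\Sigma\in C^1(\R)$ by
\[
\Sigma(0)=0,\qquad\Sigma'(z)=2\sqrt{\min\{|z|,(2-|z|)_+\}} .
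\]
Both $\Sigma$ and $(\Sigma')^2$ are bounded and Lipschitz. Set
\[
V(t,\beta)=\kappa^2\delta\,\varphi'(t/\delta)\,\Sigma\Big(\frac\beta{\kappa\delta}\Big),\qquad W=(\partial_\beta V)^2+2\partial_tV=\kappa^2\big[(\varphi')^2(\Sigma')^2+2\varphi''\Sigma\big].
\]
Then $|W|\le C$ and $\Lip(W)\le C\kappa/\delta$. Since $\lambda\kappa\le\delta$, the function $\lambda W$ is $C$-Lipschitz.

We have $(\phi|\phi|)'=2|\phi|\phi'$ and $\Sigma'(b_j\phi|\phi|)=2b_j|\phi|$. So all the functions $\beta^b$ solve the same equation
\begin{equation}\label{peano}
\dot\beta=\partial_\beta V(t,\beta).
\end{equation}
As $V$ vanishes for $t=0$ and $t=2$, every Lipschitz function $\beta$ satisfies
\begin{equation}\label{square}
\int_0^2\big(\dot\beta^2+W(t,\beta)\big)\,dt=\int_0^2\big(\dot\beta-\partial_\beta V(t,\beta)\big)^2\,dt .
\end{equation}

Fix a smooth $\eta:[0,2]\to[0,1]$ with $\eta=1$ on $[0,\frac32]$ and $\eta(2)=0$. Let $\mathsf p=(1-\lambda)\eta+2\lambda\bar u$, so that $\mathsf p(2)=0$. For an arbitrary control put $\beta=w-\bar w$, so that $u=\bar u+\dot\beta$ and $\beta(0)=0$. From $|u|\ge\eta u$ and $\eta\bar u=\bar u$ we get
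\begin{equation}\label{convex}
\psi_\lambda(u)\ge\psi_\lambda(\bar u)+\mathsf p\dot\beta+\lambda\dot\beta^2,
\end{equation}
with equality for $u=u^b$.

With $\hat w$ the truncation of $w$ to $[-2,2]$ and $\mathsf t=\mathsf t(\mu)$, define
\[
L_0(y,w,\mu)=C_*+\dot{\mathsf p}(\mathsf t)\,\big(\hat w-\bar w(\mathsf t)\big)+\lambda W\big(\mathsf t,\hat w-\bar w(\mathsf t)\big).
\]
This function is $C$-Lipschitz, and $L_0\ge1$ for a suitable constant $C_*$. We have $\int_0^2(\mathsf p\dot\beta+\dot{\mathsf p}\beta)\,dt=0$. Together with \eqref{clock}, \eqref{square} and \eqref{convex}, this gives for every control
\[
F(u)\ge2C_*+\int_0^2\psi_\lambda(\bar u)\,dt .
\]
By \eqref{peano}, equality holds for each $u^b$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $d,m,s\ge1$ be integers and $T>0$. There is $K_0=K_0(d,m,s,T)$ such that for every $K\ge K_0$ there are $c,C,\eps_0>0$ with
\[
c\,\nn(\eps,\lambda)\le\log Q(\eps,\lambda)\le C\,\nn(\eps,\lambda)\qquad\text{for all }\eps\in(0,\eps_0],\ \lambda\in[0,1].
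\]
Moreover, for all data satisfying (H), (L), (I), the set $\mathcal O=\{Z^u(T):u\text{ optimal}\}$ satisfies $\Ent(\mathcal O,\eps)\le C\nn(\eps,\lambda)$. For each such $\eps$ and $\lambda$ there are data satisfying (H), (L), (I), with at most $2\nn(\eps,\lambda)$ followers of equal mass, for which $\Ent(\mathcal O,\eps)\ge c\,\nn(\eps,\lambda)$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition \ref{prop:up}, Theorem \ref{thm:ent} and the inclusion $\mathcal O\subset\mathcal R_\lambda$.

For the lower bounds we may assume $T=2$. Indeed, the scaling $(t,x,v)\mapsto(at,a^2x,av)$ preserves accelerations, multiplies $F$ by $a$, and changes distances and the bound $K$ by constant factors.

For general $d$ and $m$ we place the construction on the first coordinate axis. We use the kernel $H(x\cdot e_1,v\cdot e_1)e_1$, start all leaders at the origin, and let $u^b$ give the control $u^be_1$ to each of them. The cost $L_0$ is replaced by its average over the leaders, computed from the first components. The argument for \eqref{clock} is unchanged, and $|u_k|\ge|u_k\cdot e_1|$. So Lemmas \ref{lem:sep} and \ref{lem:cal} remain valid. We take $K_0$ so large that (H), (I) and $\Lip(L_0)+1\le K_0$ hold for all $n$ and $\lambda$.

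Let $n=\lfloor c_3\nn(\eps,\lambda)\rfloor$ with $c_3\le1$. By \eqref{nprop}, $n\to\infty$ as $\eps\to0$, uniformly in $\lambda$. By \eqref{n},
\[
\theta=\alpha\kappa_0\min\big\{n^{-s-1/2},\ \lambda^{-1}n^{-s-3/2}\big\}\ge\alpha\kappa_0\,\eps/c_3 .
\]
We fix $c_3$ so small that $c_2\theta\ge4\eps$. Then the sets $\mathcal C_b=\{Z^{u^b}(t):t\in[1,2]\}$, $b\in\mathcal B$, are at mutual distance at least $4\eps$. All the $u^b$ are optimal for $L_0$, so for this cost $\Ent(\mathcal O,\eps)\ge\log|\mathcal B|\ge c\,\nn$.

It remains to bound $Q$ from below. For $b\in\mathcal B$ let
\[
f_b=\big(2\eps-\dist(\cdot,\mathcal C_b)\big)_+,\qquad L_b=L_0-f_b .
\]
For $\eps\le\frac12$ the costs $L_b$ satisfy (L), and the sets $\{f_b>0\}$ are pairwise disjoint. Denote by $F_0$ and $F_b$ the functionals associated with $L_0$ and $L_b$. We have $F_b(u^b)\le\min F_0-2\eps$, and
\[
F_b(u)\ge\min F_0-\int_0^2f_b(Z^u)\,dt\qquad\text{for every control }u .
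\]
Hence a control which is $\eps$-optimal for $L_b$ satisfies $\int_0^2f_b(Z^u)\,dt\ge\eps$. Since $\sum_bf_b\le2\eps$, no control is $\eps$-optimal for more than four of the costs $L_b$.

Consider a procedure with at most $Q$ evaluations, fix its random choices, and run it on $L_0$. Its evaluation points meet at most $Q$ of the sets $\{f_b>0\}$. For any other $b$ it receives the same answers on $L_b$ as on $L_0$, and returns the same control. So it succeeds for at most $Q+4$ values of $b$. Averaging over the random choices gives $Q+4\ge\frac23|\mathcal B|$, and thus $\log Q\ge c\,\nn$ for small $\eps$.
\end{proof}

\begin{remark}
The lower bounds are worst-case statements. The kernel, the crowd and the cost depend on $\eps$ and $\lambda$, and we claim no lower bound for a particular kernel such as that of Cucker and Smale. Some condition like $K\ge K_0$ is necessary: if $\lambda=0$ and $L$ has a small enough Lipschitz constant, then $u=0$ is optimal by \eqref{prim}. The controls $u^b$ are themselves not sparse on $[0,1]$. The price is paid because the $\ell^1$-penalty is linear along rays, so that it does not charge a leader for oscillations in the intensity of its thrust.
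\end{remark}

\section{Appendix}

For a path $\gamma$ in $\R^{1+q}$ and $I=(i_1,\dots,i_k)\in\{0,\dots,q\}^k$, let
\[
S^I(\gamma)=\int_{t_1<\dots<t_k}d\gamma^{i_1}(t_1)\cdots d\gamma^{i_k}(t_k),\qquad S^\emptyset(\gamma)=1 .
\]
The signature $S_p(\gamma)=(S^I(\gamma))_{|I|\le p}$ is invariant under translations, and its first level is the increment of $\gamma$. For the following facts see \cite[Chapter 2]{LCL} and \cite[Chapter 7]{FV}.

\begin{theorem}\label{app:sig}
\begin{itemize}
\item[(i)] The product $S^IS^J$ is a linear combination, with coefficients independent of the path, of iterated integrals of order $|I|+|J|$.
\item[(ii)] The signatures of level $p$ form a group $G_p$, in which concatenation of paths gives the product and reversal gives the inverse. The minimum
\[
d_p(a,b)=\min\{|\gamma|:S_p(\gamma)=a^{-1}b\}
\]
is attained. It defines a left-invariant distance, which is homogeneous under dilation of paths and has compact closed balls.
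\item[(iii)] There is $M=M(p,q)$ such that every ball of radius $2\delta$ in $G_p$ is covered by $M$ balls of radius $\delta$.
\end{itemize}
\end{theorem}

Statement (iii) follows from (ii), by compactness for $\delta=1$ and then by dilation and translation.

The Gaussian width of a nonempty bounded subset $S$ of a finite-dimensional Hilbert space is $\gw(S)=\EE\sup_{z\in S}\langle G,z\rangle$, where $G$ is a standard Gaussian vector. It is invariant under translations and isometric embeddings, positively homogeneous, and additive under Minkowski sums. For the next results see \cite[Chapters 5, 7 and 8]{Ve}.

\begin{theorem}
The following statements hold with absolute constants. In (ii) and (iii), $S\subset\R^D$ and $A$ is a $k\times D$ matrix with independent $N(0,1/k)$ entries.
\begin{itemize}
\item[(i)] (Sudakov, Dudley) $\displaystyle c\,\sup_{r>0}r\sqrt{\Ent(S,r)}\le\gw(S)\le C\int_0^\infty\sqrt{\Ent(S,r)}\,dr$.
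\item[(ii)] (Chevet) $\EE\sup_{z\in S}|Az|\le C\big(\sup_{z\in S}|z|+\gw(S)/\sqrt k\big)$.
\item[(iii)] (Johnson-Lindenstrauss) If $S$ is finite and $k\ge C\log(2|S|)$, then with probability at least $9/10$ one has $\frac12|z-z'|\le|A(z-z')|\le2|z-z'|$ for all $z,z'\in S$.
\end{itemize}
\end{theorem}

We also used the following elementary inequalities.

\begin{lemma}\label{app:el}
\begin{itemize}
\item[(i)] (Khintchine) For independent uniform signs $a_j$ and real $r_j$, $\EE|\sum_ja_jr_j|\ge(\frac13\sum_jr_j^2)^{1/2}$.
\item[(ii)] (Paley-Zygmund) If $Y\ge0$ and $0<\EE Y^2<\infty$, then $\mathbb P(Y\ge\frac12\EE Y)\ge(\EE Y)^2/(4\EE Y^2)$.
\item[(iii)] (Chernoff) Among $n$ independent events of probability at least $c_0$, fewer than $c_0n/2$ occur with probability at most $e^{-c_0n/8}$.
\item[(iv)] (Gilbert-Varshamov) There are at least $e^{n/8}$ strings in $\{0,1\}^n$ which pairwise differ in at least $n/4$ places.
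\end{itemize}
\end{lemma}

\begin{thebibliography}{99}

\bibitem{AFS} A.~Alla, M.~Falcone, and L.~Saluzzi. An efficient DP algorithm on a tree-structure for finite horizon optimal control problems. \emph{SIAM J. Sci. Comput.}, 41:A2384--A2406, 2019.

\bibitem{BFY} D.~Batenkov, O.~Friedland, and Y.~Yomdin. Sampling, metric entropy and dimensionality reduction. arXiv:1308.2781.

\bibitem{BFRS} M.~Bongini, M.~Fornasier, F.~Rossi, and F.~Solombrino. Mean-field Pontryagin maximum principle. \emph{J. Optim. Theory Appl.}, 175:1--38, 2017.

\bibitem{CFPT} M.~Caponigro, M.~Fornasier, B.~Piccoli, and E.~Tr\'elat. Sparse stabilization and control of alignment models. \emph{Math. Models Methods Appl. Sci.}, 25:521--564, 2015.

\bibitem{CKP} B.~Carl, I.~Kyrezi, and A.~Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.}, 60:871--896, 1999.

\bibitem{CT} C.-S. Chow and J.~N. Tsitsiklis. The complexity of dynamic programming. \emph{J. Complexity}, 5:466--488, 1989.

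\bibitem{CDPW} A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.}, 22:607--648, 2022.

\bibitem{CGGOT} C.~Cuchiero, L.~Gonon, L.~Grigoryeva, J.-P. Ortega, and J.~Teichmann. Discrete-time signatures and randomness in reservoir computing. arXiv:2010.14615.

\bibitem{CS} F.~Cucker and S.~Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control}, 52:852--862, 2007.

\bibitem{FPR} M.~Fornasier, B.~Piccoli, and F.~Rossi. Mean-field sparse optimal control. \emph{Philos. Trans. R. Soc. A}, 372:20130400, 2014. Statements are numbered as in arXiv:1402.5657.

\bibitem{FV} P.~K. Friz and N.~B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.

\bibitem{GK} L.~Gr\"une and P.~E. Kloeden. Higher order numerical schemes for affinely controlled nonlinear systems. \emph{Numer. Math.}, 89:669--690, 2001.

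\bibitem{Ha} W.~W. Hager. Lipschitz continuity for constrained processes. \emph{SIAM J. Control Optim.}, 17:321--338, 1979.

\bibitem{HC} B.~Houska and B.~Chachuat. Global optimization in Hilbert space. \emph{Math. Program.}, 173:221--249, 2019.

\bibitem{LCL} T.~Lyons, M.~Caruana, and T.~L\'evy. \emph{Differential Equations Driven by Rough Paths}. Lecture Notes in Mathematics 1908, Springer, 2007.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{SAF} L.~Saluzzi, A.~Alla, and M.~Falcone. Error estimates for a tree structure algorithm solving finite horizon control problems. arXiv:1812.11194.

\bibitem{SDL} E.~Sartor, F.~D\"orfler, and N.~Lanzetti. Sparse optimal control of non-local continuity equations in the Wasserstein space. arXiv:2603.00373.

\bibitem{Sh} A.~Shirikyan. Euler equations are not exactly controllable by a finite-dimensional external force. \emph{Physica D}, 237:1317--1323, 2008.

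\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24:481--537, 2024.

\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ZFB} A.~Zuyev, L.~Feng, and P.~Benner. Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems. arXiv:2403.06029.

\end{thebibliography}

\end{document}
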